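\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\title{\bf One Identity, Used Twice: A Short Proof of the Approximation
Scheme for Discrete Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein barycenter of $k$ probability measures is a measure whose weighted
mean squared distance to them is as small as possible. For measures with at most
$n$ atoms in $\R^d$, Wang and Xie showed that the optimum can be approximated
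within a factor $1+\alpha$ in time polynomial in $(nk)^{1/\alpha}$ and $d$. We
give a simpler proof. The algorithm solves one explicit linear program, and its
analysis consists of two applications of Lagrange's identity for squared
distances. The resulting estimate gives the randomized scheme, the deterministic
scheme, and the sharper ratio for equal weights, all with the original constants.
It also extends the sharper ratio to arbitrary weights when the sample size
divides $k$, and it leads to a deterministic scheme in which the power of $k$
does not depend on $\alpha$.
\end{abstract}

\section{Introduction}

Wasserstein barycenters average probability measures by moving their mass. The
cost of moving $\QQ$ to $\PP$, two probability measures on $\R^d$ with finite
second moments, is the squared type-$2$ Wasserstein distance
\[
W_2^2(\QQ,\PP):=\inf_{\pi}\int\|y-x\|^2\,d\pi(y,x),
\]
where $\pi$ ranges over the couplings of $\QQ$ and $\PP$.

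An instance of the discrete problem consists of $k\ge2$ probability measures
$\PP_1,\dots,\PP_k$ and nonnegative weights $\lambda_1,\dots,\lambda_k$ that sum
to one. The support $\Xi_i\subseteq\R^d$ of $\PP_i$ has at most $n$ points. The
goal is to solve
\begin{equation}\label{eq:wb}
v^*:=\inf_{\QQ}F(\QQ),\qquad
F(\QQ):=\sum_{i=1}^k\lambda_iW_2^2(\QQ,\PP_i),\tag{WB}
\end{equation}
over all probability measures $\QQ$ on $\R^d$ with finite second moment. We call
$\QQ$ a $(1+\alpha)$-approximate barycenter if $F(\QQ)\le(1+\alpha)v^*$.

\subsection{Literature review}

Problem \eqref{eq:wb} goes back to \citet{AC11}. In the discrete case it is a
linear program (LP) of size exponential in $k$ \citep{ABM16}. It is NP-hard in
general \citep{AB22} and solvable in polynomial time in fixed dimension
\citep{AB21,WRK26}.

In arbitrary dimension, \citet{Bor22} obtained the factor $2$ by solving the
fixed-support LP over the union of the input supports. \Citet{Lin23} obtained the
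same factor by comparing $F$ with the pairwise distances between the inputs.
\citet{WX25} then gave a polynomial-time approximation scheme (PTAS) whose
candidate atoms are averages of $t$ input atoms. Their proof passes to
multi-marginal optimal transport (MOT) and reduces the guarantee to one for each
tuple of atoms. For a fixed tuple, it splits the cost at the centroid and computes
the variance of a sample mean, once with replacement and once without. The
restricted MOT problem is solved through its dual, by a separation oracle, and a
measure is recovered afterwards. Section~6.1 of their paper, on sparse
barycenters, contains a second route to the deterministic bound for general
weights. It applies the same variance calculation at each atom of a finitely
supported optimum. These are the only proofs of their theorem that we know. The
variance calculation is familiar from $k$-means clustering \citep{IKI94}, and
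approximate centroid sets \citep{Mat00} were applied to sparse barycenters in
fixed dimension by \citet{SMYD24}.

Our argument is closest to the factor-$2$ proof of \citet[Lemma~4.1 and
Propositions~4.2 and~4.3]{Lin23}. The identity \eqref{eq:lagrange} and the gluing
argument behind \eqref{eq:lower} are found there, and Remark~4.6 of that paper
uses the identity to improve on the factor $2$ by an instance-dependent amount.
Writing a sampling error as a sum over pairs is also classical in survey sampling
\citep{Sen53,YG53}. The candidate supports in Sections~\ref{sec:general}
and~\ref{sec:equal} are due to Wang and Xie, and the fixed-support LP is standard.
What we add is the observation that a second use of the identity turns the
factor-$2$ proof into a proof of the whole approximation scheme.

\subsection{Summary of contributions}

We prove one estimate, Theorem~\ref{thm:basic}, and read the other results off
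from it. Items (i) and (ii) together form the main theorem of \citet{WX25}.
\begin{enumerate}
\item[(i)] For arbitrary weights and every $t\ge1$, the ratio $1+1/t$ is achieved
in expectation on a random support of at most $n^t$ points, and deterministically
on a support of at most $(nk)^t$ points. Hence, for every $\alpha\in(0,1]$, a
$(1+\alpha)$-approximate barycenter can be computed in time polynomial in
$(nk)^{1/\alpha}$ and $d$.

\item[(ii)] For equal weights and $t\le k$, both guarantees improve to
$1+\frac{k-t}{t(k-1)}$.

\item[(iii)] When $t$ divides $k$, a randomized algorithm achieves the ratio in
(ii) for arbitrary weights. Moreover, $k^2t^4n^t$ points suffice for the
deterministic guarantee in (i).
\end{enumerate}
The proof needs neither the MOT reformulation nor the existence or structure of an
optimal barycenter. It has no tuplewise reduction, dual problem, separation
oracle, or recovery step. The two variance calculations are replaced by the
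probability that two draws return two given indices. The only theorem we import is
that an explicitly given rational LP can be solved in time polynomial in its
encoding length \citep[e.g.,][]{Kar84}.

Section~\ref{sec:prelim} proves the estimate. Sections~\ref{sec:general}
and~\ref{sec:equal} deduce (i) and (ii). Section~\ref{sec:ext} proves (iii) and is
not needed for the main theorem. Section~\ref{sec:conclusion} closes with an open
question.

\medskip\noindent\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean, and the indices $i,j$ range over
$[k]=\{1,\dots,k\}$. The probability simplex in $\R^k$ is $\Delta_k$, and its
vertices are $e_1,\dots,e_k$. Statements about running time assume rational data,
allow a polynomial factor in the bit length of the input, and count the draw of a
random index as one step.

\section{Preliminary results and the basic estimate}\label{sec:prelim}

We first recall how to optimize over a given support, and then bound the loss
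caused by restricting the support.

\subsection{The fixed-support problem}

For a nonempty finite set $S\subseteq\R^d$, let $v(S)$ be the infimum of $F$ over
the probability measures on $S$. Enlarging $S$ cannot increase $v(S)$.

\begin{lemma}\label{lem:lp}
A probability measure $\QQ$ on $S$ with $F(\QQ)=v(S)$ can be computed in time
polynomial in $n$, $k$, $d$, $|S|$, and the bit length of the points of $S$.
\end{lemma}

\begin{proof}
Consider the LP
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{z,\pi\ge0}\quad
&\sum_i\lambda_i\sum_{s\in S}\sum_{x\in\Xi_i}\|s-x\|^2\,\pi_i(s,x)\\
\text{s.t.}\quad
&\sum_{x\in\Xi_i}\pi_i(s,x)=z_s&&(i\in[k],\ s\in S),\\
&\sum_{s\in S}\pi_i(s,x)=\PP_i(\{x\})&&(i\in[k],\ x\in\Xi_i).
\end{aligned}
\end{equation}
The constraints say exactly that $z$ is the mass vector of a probability measure
$\QQ$ on $S$ and that each $\pi_i$ couples $\QQ$ with $\PP_i$. For fixed $z$ the
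minimum over $\pi$ is therefore $F(\QQ)$, so an optimal $z$ is the required
measure. There are at most $(nk+1)|S|$ variables and $k(|S|+n)$ equations.
\end{proof}

\subsection{Candidate supports from random weights}

Each vector $w\in\Delta_k$ defines a candidate support
\[
S(w):=\Big\{\sum_jw_jx_j:\ x_1\in\Xi_1,\dots,x_k\in\Xi_k\Big\}.
\]
If $w$ has at most $t$ nonzero entries, then $|S(w)|\le n^t$. Our tool is
Lagrange's identity: for $w\in\Delta_k$ and $y,x_1,\dots,x_k\in\R^d$,
\begin{equation}\label{eq:lagrange}
\Big\|y-\sum_jw_jx_j\Big\|^2
=\sum_jw_j\|y-x_j\|^2-\frac12\sum_{i,j}w_iw_j\|x_i-x_j\|^2 .
\end{equation}
To check it, translate so that $y=0$, multiply
$2\langle x_i,x_j\rangle=\|x_i\|^2+\|x_j\|^2-\|x_i-x_j\|^2$ by $w_iw_j/2$, and
sum over $i$ and $j$.

\begin{theorem}\label{thm:basic}
Let $w$ be a random vector with finitely many values in $\Delta_k$. Suppose that,
for some $\beta\in[0,1]$,
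\begin{equation}\label{eq:moments}
\E[w_j]=\lambda_j\quad\text{for all }j,\qquad
\E[w_iw_j]=\beta\lambda_i\lambda_j\quad\text{for all }i\ne j.
\end{equation}
Then $\E[v(S(w))]\le(2-\beta)v^*$.
\end{theorem}

\begin{proof}
Take any $\QQ$ in \eqref{eq:wb} and any couplings $\pi_i$ of $\QQ$ and $\PP_i$.
Draw $Y$ from $\QQ$, and then draw each $X_i\in\Xi_i$ from the conditional law of
$\pi_i$ given $Y$, so that $(Y,X_i)$ has law $\pi_i$. Put
$D_{ij}:=\E\|X_i-X_j\|^2$.

First apply \eqref{eq:lagrange} with $x_j=X_j$, $y=Y$, and weights $\lambda$. The
left-hand side is nonnegative, so
\begin{equation}\label{eq:lower}
\frac12\sum_{i,j}\lambda_i\lambda_jD_{ij}\le\sum_i\lambda_i\E\|Y-X_i\|^2 .
\end{equation}

Next fix a value of $w$. The law of $Z:=\sum_jw_jX_j$ is supported on $S(w)$, and
$(Z,X_i)$ couples it with $\PP_i$. Applying \eqref{eq:lagrange} with weights $w$
and with $y=X_1,\dots,X_k$ in turn gives
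\begin{equation}\label{eq:upper}
v(S(w))\le\sum_i\lambda_i\E\|X_i-Z\|^2
=\sum_{i,j}\Big(\lambda_iw_j-\frac12w_iw_j\Big)D_{ij}.
\end{equation}

The numbers $D_{ij}$ do not depend on $w$, and $D_{ii}=0$. Averaging
\eqref{eq:upper} over $w$ and using \eqref{eq:moments} and \eqref{eq:lower}, we
get
\[
\E[v(S(w))]\le\Big(1-\frac\beta2\Big)\sum_{i,j}\lambda_i\lambda_jD_{ij}
\le(2-\beta)\sum_i\lambda_i\E\|Y-X_i\|^2 .
\]
The infimum of the last sum over $\pi_1,\dots,\pi_k$ and $\QQ$ is $v^*$.
\end{proof}

\begin{remark}
The constant vector $w=\lambda$ has $\beta=1$, so $v(S(\lambda))=v^*$. The
description of the optimal support, from which the proof of Wang and Xie starts,
is thus a special case of Theorem~\ref{thm:basic}.
\end{remark}

\section{Approximation algorithms for general weights}\label{sec:general}

It remains to find a sparse $w$ for which $\beta$ is close to one. For a tuple
$T=(T_1,\dots,T_t)\in[k]^t$, let $w^T:=\frac1t\sum_{r=1}^te_{T_r}$. This vector
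has at most $t$ nonzero entries. If $T$ is random, then for $i\ne j$,
\begin{equation}\label{eq:count}
\E[w^T_j]=\frac1t\sum_{r}\Pr[T_r=j],\qquad
\E[w^T_iw^T_j]=\frac1{t^2}\sum_{r\ne s}\Pr[T_r=i,\ T_s=j].
\end{equation}

\subsection{Independent sampling}

\begin{algorithm}[htbp]
\caption{Randomized approximation of the barycenter}\label{alg:random}
\begin{algorithmic}[1]
\State \textbf{Input}: An instance of \eqref{eq:wb} and an integer $t\ge1$.
\State Draw $T_1,\dots,T_t$ independently from the distribution $\lambda$.
\State Solve \eqref{eq:lp} with $S=S(w^T)$.
\State \textbf{Output}: The measure with mass $z_s$ at each $s\in S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:random}
The support in Algorithm~\ref{alg:random} has at most $n^t$ points and satisfies
\[
\E[v(S(w^T))]\le\Big(1+\frac1t\Big)v^*.
\]
\end{theorem}

\begin{proof}
Here $\Pr[T_r=j]=\lambda_j$, and each of the $t(t-1)$ joint probabilities in
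\eqref{eq:count} equals $\lambda_i\lambda_j$. Hence Theorem~\ref{thm:basic}
applies with $\beta=1-1/t$.
\end{proof}

\subsection{Deterministic counterpart}

The deterministic algorithm solves \eqref{eq:lp} over
$S_1:=\bigcup_{T\in[k]^t}S(w^T)$, which has at most $(nk)^t$ points.

\begin{theorem}\label{thm:det}
For every $t\ge1$, we have $v(S_1)\le(1+1/t)v^*$.
\end{theorem}

\begin{proof}
We have $v(S_1)\le v(S(w^T))$ for every $T$. Take expectations and apply
Theorem~\ref{thm:random}.
\end{proof}

\begin{corollary}[PTAS]\label{cor:ptas}
For every $\alpha\in(0,1]$, a $(1+\alpha)$-approximate barycenter can be computed
deterministically in time polynomial in $(nk)^{1/\alpha}$ and $d$.
Algorithm~\ref{alg:random} achieves the same ratio in expectation within the same
time bound.
\end{corollary}

\begin{proof}
Take $t=\lceil1/\alpha\rceil\le2/\alpha$ in Theorems~\ref{thm:random}
and~\ref{thm:det}. Either support is obtained by listing at most
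$(nk)^{2/\alpha}$ averages of $t$ input atoms, and $t\le2^t\le(nk)^{2/\alpha}$.
Now apply Lemma~\ref{lem:lp}.
\end{proof}

\section{Approximation algorithms for equal weights}\label{sec:equal}

Let $\lambda_i=1/k$ for all $i$, and let $t\in[k]$. The randomized algorithm is
Algorithm~\ref{alg:random} with $T$ drawn uniformly from the tuples of $t$
distinct indices. The deterministic algorithm solves \eqref{eq:lp} over the union
$S_2$ of the sets $S(w^T)$ for all such tuples. The two supports have at most
$n^t$ and $\binom ktn^t$ points, so the running times are bounded as before.

\begin{theorem}\label{thm:equal}
For equal weights and sampling without replacement,
\[
v(S_2)\le\E[v(S(w^T))]\le\Big(1+\frac{k-t}{t(k-1)}\Big)v^*.
\]
\end{theorem}

\begin{proof}
The first inequality holds because $S(w^T)\subseteq S_2$. For the second,
$\Pr[T_r=j]=1/k$, and each joint probability in \eqref{eq:count} equals
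$\frac1{k(k-1)}=\frac k{k-1}\lambda_i\lambda_j$. Hence Theorem~\ref{thm:basic}
applies with $\beta=\frac{k(t-1)}{t(k-1)}=1-\frac{k-t}{t(k-1)}$.
\end{proof}

This completes the proof of the main theorem.

\begin{remark}
Theorems~\ref{thm:random}--\ref{thm:equal} imply Theorems~2--5 of \citet{WX25} as
stated there, since each of our supports is contained in the corresponding one of
theirs. They define $v(S)$ as the least value of
$\E\min_{s\in S}\sum_i\lambda_i\|X_i-s\|^2$ over all joint laws with marginals
$\PP_i$. The inequality in \eqref{eq:upper} holds for that definition too, by
taking $s=Z$.

Their Lemma~2 also records the operation count $\tilde O(n^3k^3d|S|)$ for their
particular solver of the restricted problem. The PTAS does not require this count,
and we do not rederive it. Our guarantees do not depend on the solver, so theirs
may be used in place of Lemma~\ref{lem:lp}.
\end{remark}

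\section{Extensions}\label{sec:ext}

Condition \eqref{eq:moments} requires neither equal nonzero entries nor fully
independent draws. Each of these freedoms strengthens the main theorem.

\subsection{The sharper ratio for general weights}

Suppose that $t$ divides $k$. We use the random-group design of \citet{RHC62}.
Partition $[k]$ uniformly at random into $t$ groups of size $k/t$, and write
$\lambda(G):=\sum_{i\in G}\lambda_i$. Independently in each group $G$ with
$\lambda(G)>0$, select one index $i$ with probability $\lambda_i/\lambda(G)$ and
set $w_i:=\lambda(G)$. All other entries of $w$ are zero. Then $w\in\Delta_k$ and
$|S(w)|\le n^t$.

\begin{theorem}\label{thm:groups}
For arbitrary weights and every divisor $t$ of $k$, this vector satisfies
\[
\E[v(S(w))]\le\Big(1+\frac{k-t}{t(k-1)}\Big)v^*.
\]
\end{theorem}

\begin{proof}
Condition on the partition. Each $w_j$ has mean $\lambda_j$. For $i\ne j$, the
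product $w_iw_j$ vanishes if $i$ and $j$ share a group, and otherwise has mean
$\lambda_i\lambda_j$ by independence. The two indices share a group with
probability $\frac{k/t-1}{k-1}$. Hence Theorem~\ref{thm:basic} applies with
$\beta=1-\frac{k-t}{t(k-1)}$.
\end{proof}

\subsection{A deterministic support of size quadratic in $k$}

The proof of Theorem~\ref{thm:random} uses only pairwise independence. We can
therefore enumerate the outcomes of two-point sampling \citep{Jof71,CG89} instead
of all of $[k]^t$.

\begin{theorem}\label{thm:pairwise}
For arbitrary weights and every $t\ge1$, one can construct deterministically, in
time polynomial in $n^t$, $k$, $t$, and $d$, a set $S_3$ with
\[
|S_3|\le k^2t^4n^t\qquad\text{and}\qquad v(S_3)\le\Big(1+\frac1t\Big)v^*.
\]
Hence a $(1+\alpha)$-approximate barycenter can be computed deterministically in
time polynomial in $n^{1/\alpha}$, $k$, $1/\alpha$, and $d$.
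\end{theorem}

\begin{proof}
Put $c_0:=0$ and $c_i:=\lambda_1+\dots+\lambda_i$. Draw $(a,b)$ uniformly from
$(0,1)^2$. For $r\in[t]$, let $U_r$ be the fractional part of $a+(r-1)b$, and let
$T_r$ be the index $i$ with $U_r\in[c_{i-1},c_i)$.

Given $b$, the variable $U_r$ is uniform, so it is independent of $b$. For
$s\ne r$, the number $(s-r)b$ is uniform modulo one. Thus
$U_s\equiv U_r+(s-r)b\pmod 1$ is uniform given $U_r$. The indices $T_r$ are
therefore pairwise independent with law $\lambda$, and the proof of
Theorem~\ref{thm:random} gives $\E[v(S(w^T))]\le(1+1/t)v^*$.

The tuple $T$ is constant on each open cell cut out of the square by the lines
\[
a+(r-1)b=c_i+m\qquad(r\in[t],\ i\in[k],\ m=0,\dots,t-1).
\]
There are at most $N:=kt^2\ge2$ lines, and hence at most $1+N(N+1)/2\le N^2$
cells. We list the cells by inserting the lines one at a time and splitting the
polygons they cross. This takes polynomial time, since every vertex is the
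intersection of two of these lines or sides of the square. Evaluate $T$ at the
average of the vertices of each cell, and let $S_3$ be the union of the resulting
sets $S(w^T)$. Then $|S_3|\le N^2n^t$. Also $S(w^T)\subseteq S_3$ almost surely,
so $v(S_3)\le\E[v(S(w^T))]$. The last claim follows from Lemma~\ref{lem:lp} with
$t=\lceil1/\alpha\rceil$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

Lagrange's identity bounds the cost of an arbitrary measure from below, and the
restricted optimum from above, in terms of the same pairwise distances. Comparing
the two bounds gives the ratio $2-\beta$, and the guarantees of Wang and Xie
correspond to two values of $\beta$. We leave open whether, for all weights and
all $t\in[k]$, some efficiently samplable vector with at most $t$ nonzero entries
satisfies \eqref{eq:moments} with $\beta\ge\frac{k(t-1)}{t(k-1)}$. A positive
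answer would remove the divisibility assumption from Theorem~\ref{thm:groups}.

\end{document}
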